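# Interpretable Matrix Completion: Stochastic Cutting Planes with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable matrix completion explains a partially known $n\times m$ matrix by $k$ of $p$ given features. Bertsimas and Li solve it by stochastic cutting planes and bound the failure probability by $kC\exp(-Da^4g/(p+k))$, for $C$ cuts of $g$ sampled rows each. We first remove the divisor $p+k$. We then design PairComplete, a cutting plane algorithm whose sample size does not depend on the number of cuts, the matrix size, the feature values or the regularization. For entries in $[-1,1]$, it finds the optimal features with probability $1-\delta$ from $O(\Delta^{-2}\log(p/\delta))$ entries, where $\Delta$ is the cost of each wrong feature. It finds $\epsilon$-optimal features from $O(\epsilon^{-2}(k^{3/2}\log(ep/k)+\sqrt k\log(1/\delta)))$ entries. We prove that no adaptive algorithm improves the first bound by more than a constant factor, or the second by more than $k^{o(1)}$.

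*Key words:* Matrix Completion, Mixed-Integer Optimization, Sample Complexity

## 1. Introduction

In many applications of matrix completion, the rows are users and the columns are products with known features. Let $A\in\mathbb R^{n\times m}$ be known on a set $\Omega$ of positions, and let $B\in\mathbb R^{m\times p}$ contain the features. Bertsimas and Li (2018) proposed to explain $A$ by selecting $k$ features. With $S_k^p=\{s\in\{0,1\}^p:\sum_js_j=k\}$, their *interpretable matrix completion* problem is

$$
\min_{s\in S_k^p}\ \min_U\ \sum_{(i,j)\in\Omega}(X_{ij}-A_{ij})^2+\frac1\gamma\|U\|_F^2\quad\text{subject to}\quad X=U\,\mathrm{Diag}(s)B^T. \tag{1}
$$

Their algorithm, OptComplete, builds each cutting plane from $g$ random rows and $f$ random columns per row. Their main theorem (Theorem 4 there) states that it stops after finitely many steps $C$ and is optimal with probability at least

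$$
1-kC\exp\left(-\frac{Da^4g}{p+k}\right), \tag{2}
$$

where $a$ is a convexity parameter and $D$ does not depend on $C,f,g,k,p$.

This bound asks for a number of rows linear in $p$, drawn again for every cut. The constant $D$ absorbs the scale of the gradient, which depends on $\gamma$ and $B$. The stopping test also evaluates the objective on the whole matrix. We ask how many entries are really needed to select the features.

Our contributions are the following:

1. When exact objective values are available, as in OptComplete, we remove the divisor $p+k$ from (2), using only two sampled columns per row.
2. We introduce PairComplete, which never evaluates the objective exactly. With high probability it finds an optimal solution from $O(\Delta^{-2}\log p)$ entries and an $\epsilon$-optimal one from $O(\epsilon^{-2}k^{3/2}\log(ep/k))$ entries. These are totals over all cuts, and the constants are absolute.
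3. We prove lower bounds for all adaptive algorithms. They match the first bound up to a constant. They match the second, and the whole tradeoff between $f$ and $g$, up to a factor $2^{O(\sqrt{\log k})}$.

Section 2 recalls the binary convex formulation and treats cuts with exact values. Section 3 presents PairComplete and our main theorem. Section 4 gives the lower bounds, and Section 5 concludes. The proofs are in the appendices.

### Literature

The formulation of (1) builds on Bertsimas and van Parys (2020), and the cutting plane method is due to Duran and Grossmann (1986). The closest later result is by Bertsimas and Li (2021). They drop strong convexity and, under a concentration assumption, obtain $\epsilon$-optimality with a failure exponent of order $g\epsilon^2/p$ per cut. Sample average approximation (Kleywegt et al. 2002) needs $O(\epsilon^{-2}\log\binom pk)$ rows, but reads each of them in full. Nested and multilevel sampling (Hu et al. 2020, Şen et al. 2026) avoid full rows. Their bounds involve smoothness constants, which here depend on $\gamma$ and $B$.

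We count responses and treat the design as known, as in active regression. Gajjar et al. (2026) study that model for one response vector under nonconvex constraints. Gonen et al. (2016) and Cao et al. (2023) learn subspaces from two entries per row. Ramesh et al. (2019) find the tradeoff between samples and measurements for a planted common support under a random design. We assume no model for $A$ or $B$.

Our tools have several sources. Dicker (2014) and Kong and Valiant (2018) estimate explained variance in dimension $k$ from $O(\sqrt k)$ labels under moment conditions. Aaronson and Ambainis (2015) and Bravyi et al. (2021) obtain the same square-root saving for quadratic forms in bounded variables. We combine this idea with the median of means (Nemirovsky and Yudin 1983). Lowering sampled cuts by a confidence radius appears in Leclère (2026). Hamming distances appear in the cuts of Laporte and Louveaux (1993) and the neighborhoods of Fischetti and Lodi (2003). Restarting with a shrinking radius is standard (Juditsky and Nesterov 2014).

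Our lower bound uses the Forrelation distribution and the Gaussian martingale approach of Aaronson and Ambainis (2015), the spheres of Behrend (1946), and Assouad's method (see Tsybakov 2009). Censor-Hillel et al. (2024) combine Behrend sets with polynomial codes for another purpose. Our encoding of linear maps by features is in the spirit of span programs (Karchmer and Wigderson 1993).

## 2. Interpretable Matrix Completion

In this section, we fix the formulation and the access model, and then sharpen (2) in its own setting.

### 2.1. Binary Convex Formulation and Access Model

Throughout, $1\le k<p$, $\gamma>0$, and $A$ is scaled so that $|A_{ij}|\le1$. Let $\Omega_i$ be the known positions in row $i$, and let $m_i=|\Omega_i|$. Let $\mathbf a_i\in\mathbb R^{m_i}$ hold the known entries. Let $B_i$ consist of the rows of $B$ indexed by $\Omega_i$, with columns $b_i^j$. Define

$$
R_i(s)=\left(I+\gamma B_i\,\mathrm{Diag}(s)B_i^T\right)^{-1},\qquad c(s)=\frac1{|\Omega|}\sum_{i=1}^n\mathbf a_i^TR_i(s)\mathbf a_i .
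$$

For binary $s$, the $i$th summand is the minimum of $\|\mathbf a_i-B_i\beta\|^2+\|\beta\|^2/\gamma$ over vectors $\beta$ supported on $s$. Thus (1) amounts to minimizing $c$ over $S_k^p$. Moreover, $c$ is convex on $[0,1]^p$ (Bertsimas and Li 2018, Theorem 1). We have $0\preceq R_i(s)\preceq I$, so $0\le c\le1$, and

$$
\partial_jc(s)=-\frac\gamma{|\Omega|}\sum_{i=1}^n\left((b_i^j)^TR_i(s)\mathbf a_i\right)^2. \tag{3}
$$

Bertsimas and Li divide by $nm$ instead of $|\Omega|$. Since $|\Omega|\le nm$, our upper bounds also hold for their normalization. We write

$$
d(s,s')=k-s^Ts'=\tfrac12\|s-s'\|^2\quad(s,s'\in S_k^p),\qquad L=\gamma m\max_{l,j}B_{lj}^2 .
$$

An algorithm is given $B$, $\Omega$ and $\gamma$, and we count the entries of $A$ it reads to select $s$. Afterwards, any desired row can be completed by one ridge regression.

Knowledge of $\Omega$ cannot be dropped. Take $n=k=1$ and $p=2$. Let half of the columns be known, with value $1$ and features $(M,M)$. Let a quarter have features $(M^2,0)$ and a quarter have features $(0,M^2)$. Exactly one column in these two quarters is known, and its value is $0$. As $M\to\infty$, the cost of the feature that vanishes in that column tends to $0$, while the other cost tends to at least $2/3$. An algorithm that learns $\Omega$ only by probing therefore needs on the order of $m$ probes.

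### 2.2. Cutting Planes with Exact Function Values

Following Bertsimas and Li, the *convexity parameter* is the largest $a\ge0$ such that

$$
c(s')\ge c(s)+\nabla c(s)^T(s'-s)+\tfrac{a^2}2\|s'-s\|^2\qquad\forall s,s'\in S_k^p .
$$

The stopping test of OptComplete computes $c(s_t)$, and with it the residuals $e_i=R_i(s_t)\mathbf a_i$. We use both in the cut. Draw row $i$ with probability $m_i/|\Omega|$. Then draw two independent columns $l,l'\in\Omega_i$, each with probability proportional to its absolute residual. Let $w_{tj}$ be the average, over $g$ fresh draws, of

$$
-\frac\gamma{m_i}\|e_i\|_1^2\,\mathrm{sgn}(e_{il}e_{il'})B_{lj}B_{l'j}, \tag{4}
$$

where the term is zero if $e_i=0$. The cut is $\ell_t(s)=c(s_t)+w_t^T(s-s_t)$. Let $s_{t+1}$ minimize $\max_{u\le t}\ell_u$ over $S_k^p$, with value $\eta_{t+1}$. If $\eta_{t+1}\ge c(s_{t+1})$, stop and return $s_{t+1}$.

**Theorem 1.** *From any starting point, this algorithm stops after $C\le\binom pk$ cuts. It returns an optimal solution with probability at least*

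$$
1-2k\,\mathbb E[C]\exp\left(-\frac{a^4g}{8L^2}\right).
$$

The proof is in Appendix A. The bound has the form of (2), with the explicit constant $D=1/(8L^2)$ and without the divisor $p+k$.

Exact values are essential for a guarantee in terms of $a$. Take $k=\gamma=1$ and $B=I_2$, and let every row be $(1,0)$ or $(0,1)$, fully known. Direct calculation gives $a^2\ge1/8$. Yet minimizing $c$ means finding the majority row, which takes on the order of $n$ reads in the worst case. For algorithms that only sample, we therefore use the following parameter.

**Definition 1.** The problem has *gap* $\Delta>0$ if some $s^*\in S_k^p$ satisfies $c(s)\ge c(s^*)+\Delta\,d(s,s^*)$ for all $s\in S_k^p$.

A positive gap exists exactly when the optimal solution is unique.

## 3. PairComplete: Cutting Planes from a Single Sample

In this section, we remove the exact evaluations, together with the dependence of the sample size on $L$ and $C$.

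### 3.1. Introduction of PairComplete

OptComplete refits the regression on the sampled columns. This creates a bias that averaging over rows does not remove. We instead keep the matrices $R_i(s)$ exact, since they do not involve $A$, and estimate only the quadratic forms.

One *draw* consists of a row $i$, chosen with probability $m_i/|\Omega|$, and $f\ge2$ independent uniform columns $l_1,\dots,l_f\in\Omega_i$. For symmetric matrices $Q=(Q_1,\dots,Q_n)$, with $Q_i$ indexed by $\Omega_i$, put

$$
q(Q)=\frac1{|\Omega|}\sum_i\mathbf a_i^TQ_i\mathbf a_i,\qquad 
Z(Q)=\frac{m_i}{f(f-1)}\sum_{u\ne u'}(Q_i)_{l_ul_{u'}}A_{il_u}A_{il_{u'}} .
$$

The algorithm takes a center $s_0\in S_k^p$, an integer radius $\rho\ge1$, a tolerance $\epsilon\in(0,1]$ and a number of blocks $J$. Set

$$
\mathcal N=\{s\in S_k^p:d(s,s_0)\le\rho\},\qquad v=1+\frac{4\rho}{f(f-1)},\qquad g_0=\left\lceil\frac{64v}{\epsilon^2}\right\rceil .
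$$

For $\rho=k$, the set $\mathcal N$ is all of $S_k^p$. We make $g=Jg_0$ independent draws and split them into $J$ blocks of size $g_0$. Let $\hat q(Q)$ be a median of the block averages of $Z(Q)$. From this one sample, define

$$
\hat c(s)=\hat q\big((R_i(s)-R_i(s_0))_i\big),\qquad 
\hat w_j(s)=\hat q\big((-\gamma R_i(s)b_i^j(b_i^j)^TR_i(s))_i\big).
$$

These estimate $c(s)-c(s_0)$ and $\partial_jc(s)$. The cut at $s_t$ is the affine function

$$
\ell_t(s)=\hat c(s_t)+\hat w(s_t)^T(s-s_t)-\epsilon L\,d(s,s_t). \tag{5}
$$

The last term absorbs the gradient error and vanishes at $s_t$. Thus $L$ affects the strength of the cuts but not the sample size.

**Algorithm 1: PairComplete$(s_0,\rho,\epsilon,f,J)$**

1. Make $g=Jg_0$ draws and read their entries. Set $t=1$ and $s_1=s_0$.
2. Form the cut (5). Let $(s_{t+1},\eta_{t+1})$ solve the mixed-integer linear problem
$$\min\{\eta:\ s\in\mathcal N,\ \eta\ge\ell_u(s)\text{ for all }u\le t\}.$$
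3. If $\eta_{t+1}\ge\hat c(s_{t+1})$, return $\hat s=s_{t+1}$. Otherwise increase $t$ by one and go to Step 2.

### 3.2. Main Theoretical Results

We first show that the accuracy of the estimator depends only on norm and rank. No incoherence condition is needed.

**Theorem 2.** *Suppose every $Q_i$ has spectral norm at most $\lambda$ and rank at most $2\rho$. Then*

$$
\mathbb EZ(Q)=q(Q),\qquad \mathbb EZ(Q)^2\le v\lambda^2,\qquad 
\mathbb P\big(|\hat q(Q)-q(Q)|>\epsilon\lambda/2\big)\le2^{-J}.
$$

The proof is in Appendix B. We can now state our main theorem. For $\delta\in(0,1)$, write

$$
\Lambda=k\log(ep/k)+\log(1/\delta).
$$

**Theorem 3.** *Let $n,m,B,\Omega$ and $\gamma$ be arbitrary, and let $|A_{ij}|\le1$. The following hold with absolute constants.*

*(a) PairComplete stops after at most $|\mathcal N|$ cuts. Its output satisfies $c(\hat s)\le\min_{\mathcal N}c+\epsilon$ with probability at least*

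$$
1-(2k+1)|\mathcal N|\,2^{-J}\ \ge\ 1-(2k+1)|\mathcal N|\exp\left(-\frac{g\epsilon^2}{94v}\right).
$$

*(b) For any $f\ge2$, it finds an $\epsilon$-optimal point of $S_k^p$ with probability at least $1-\delta$ from $g=O((1+k/f^2)\Lambda/\epsilon^2)$ draws. For $f=\lceil\sqrt k\rceil+1$, the total number of entries read is*

$$
O\big(\sqrt k\,\Lambda/\epsilon^2\big).
$$

*(c) Suppose the problem has a given gap $\Delta$. Then $O(\log 2k)$ calls to PairComplete find the optimal solution with probability at least $1-\delta$. The total number of entries read is*

$$
O\big(\log(p/\delta)/\Delta^2\big).
$$

The proof is in Appendix C. In the form of (2), part (c) says that a total of $N$ entries gives success probability at least $1-p\exp(-D'\Delta^2N)$, with $D'$ absolute. The factor $\sqrt k$ disappears because each call halves the radius, and $R_i(s)-R_i(s_0)$ has low rank when $s$ is close to $s_0$.

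### 3.3. Sampling Size and Computational Complexity

The table lists the total number of sampled entries required by each guarantee. In the second and third lines, each data point is a full row.

| Guarantee | Output | Order of entries sampled | Constant depends on $\gamma,B$ |
|---|---|---|---|
| Bertsimas and Li (2018) | optimal | $Cf(p+k)\log(kC/\delta)/a^4$ | yes |
| Bertsimas and Li (2021) | $\epsilon$-optimal | $Cmp\log(C/\delta)/\epsilon^2$ | yes |
| Kleywegt et al. (2002) | $\epsilon$-optimal | $m\Lambda/\epsilon^2$ | no |
| Theorem 3(b) | $\epsilon$-optimal | $\sqrt k\,\Lambda/\epsilon^2$ | no |
| Theorem 3(c) | optimal | $\log(p/\delta)/\Delta^2$ | no |

The first line also needs exact values of $c$. Since $a^2$ and $\Delta$ are different parameters, its direct counterpart is Theorem 1.

To compute cuts, form the Gram matrix $B_i^TB_i$ once for each sampled row, in $O(m_ip^2)$ operations. If $V$ holds the selected columns of $B_i$, then $R_i(s)=I-V(I/\gamma+V^TV)^{-1}V^T$. We need only the sampled $f\times f$ block of $R_i(s)$ and the sampled rows of $R_i(s)B_i$. For $f\le p$, a cut therefore costs $O(g(k^3+fkp))$ operations, independently of $n$ and $m$. As for OptComplete, the only general bound on the number of cuts is exponential in $k$.

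## 4. Lower Bounds

We now allow any randomized algorithm that knows $B,\Omega,\gamma$, chooses entries adaptively and has unlimited computing time. The symbol $\gtrsim$ hides a positive absolute constant.

**Theorem 4.** *Fix $3\le k\le p/2$, $\gamma>0$ and $0<\delta\le1/10$. Consider instances of arbitrary size with $|A_{ij}|\le1$ and $|\Omega|\ge0.99\,nm$.*

*(a) Let $0<\epsilon\le1/320$. Suppose an algorithm returns an $\epsilon$-optimal solution with probability at least $1-\delta$ on every such instance. If it reads at most $N$ entries, then*

$$
N\gtrsim2^{-O(\sqrt{\log k})}\,\sqrt k\,\Lambda/\epsilon^2 .
$$

*If it reads at most $f$ entries in each of at most $g$ rows, then*

$$
g\gtrsim2^{-O(\sqrt{\log k})}\,(1+k/f^2)\,\Lambda/\epsilon^2 .
$$

*(b) Let $0<\Delta\le1/(8k)$. Suppose an algorithm reads at most $N$ entries and returns the optimal solution with probability at least $1-\delta$ on every such instance with gap $\Delta$. Then*

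$$
N\gtrsim\log(p/\delta)/\Delta^2 .
$$

The proof is in Appendix D. The density condition shows that the bounds also apply when the objective is divided by $nm$.

The exponent $3/2$ comes from two requirements that hold together in our instances. A good selection must encode $k^{1-o(1)}\log(p/k)$ unknown bits, one for each type of row. Each row carries one noisy copy of its bit, and reading that copy takes $k^{1/2-o(1)}$ entries. The main difficulty is that every bit must control a subspace of dimension $k^{1-o(1)}$, although exchanging one feature changes only one dimension. Lemma 1 provides a code with this property.

## 5. Conclusions

Selecting the optimal features takes $\Theta(\Delta^{-2}\log(p/\delta))$ entries, and selecting $\epsilon$-optimal features takes $k^{1/2+o(1)}\Lambda/\epsilon^2$ entries, in the ranges of Theorem 4. A stochastic cutting plane algorithm attains both rates. We have not closed the factor $2^{O(\sqrt{\log k})}$ in the second rate. Our hard instances have ill-conditioned features and known positions that vary by row, so better rates may be possible for restricted instances.

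## Appendix A. Proof of Theorem 1

If $s_{t+1}=s_u$ for some $u\le t$, then $\eta_{t+1}\ge\ell_u(s_u)=c(s_{t+1})$ and the algorithm stops. Hence the cuts are made at distinct points, and $C\le\binom pk$.

Fix an optimal $s^*$ and condition on the history up to $s_t$. By (3), the term (4) has mean $\partial_jc(s_t)$. It lies in $[-L,L]$, because $\|e_i\|_1^2\le m_i\|e_i\|^2\le m_i^2$. For each of the at most $2k$ coordinates where $s^*$ and $s_t$ differ, Hoeffding's inequality gives

$$
\mathbb P\Big((w_{tj}-\partial_jc(s_t))(s_j^*-s_{tj})>a^2/2\Big)\le e^{-a^4g/(8L^2)} .
$$

The number of these coordinates is $\|s^*-s_t\|^2$. If none of the events occurs, then

$$
\ell_t(s^*)\le c(s_t)+\nabla c(s_t)^T(s^*-s_t)+\tfrac{a^2}2\|s^*-s_t\|^2\le c(s^*).
$$

The event $\{C\ge t\}$ is determined before the $t$th sample is drawn. So some cut violates this inequality with probability at most $\sum_t\mathbb P(C\ge t)\,2ke^{-a^4g/(8L^2)}$. If no cut does, the output satisfies $c(s_{C+1})\le\eta_{C+1}\le\max_t\ell_t(s^*)\le c(s^*)$. ∎

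## Appendix B. Proof of Theorem 2

Condition on the row $i$, and put $h(l,l')=m_i(Q_i)_{ll'}A_{il}A_{il'}$. For independent uniform $l,l'\in\Omega_i$,

$$
\mathbb Eh=\mathbf a_i^TQ_i\mathbf a_i/m_i,\qquad \mathbb E[h\mid l]=A_{il}(Q_i\mathbf a_i)_l .
$$

Averaging the first identity over $i$ gives $\mathbb EZ(Q)=q(Q)$. Since the entries lie in $[-1,1]$,

$$
(\mathbb Eh)^2\le\mathbb E\big[\mathbb E[h\mid l]^2\big]\le\frac{\|Q_i\mathbf a_i\|^2}{m_i}\le\lambda^2,\qquad 
\mathbb Eh^2\le\|Q_i\|_F^2\le2\rho\lambda^2 .
$$

Now $Z$ is the average of $h(l_u,l_{u'})$ over the $\binom f2$ pairs $\{u,u'\}$. Expand $Z^2$. A product for two different pairs has expectation $(\mathbb Eh)^2$ or $\mathbb E[\mathbb E[h\mid l]^2]$. Products for equal pairs make up a fraction $1/\binom f2$ of the terms. Therefore

$$
\mathbb E[Z^2\mid i]\le\lambda^2+\frac{2\rho\lambda^2}{\binom f2}=v\lambda^2 .
$$

By Chebyshev's inequality, a block average misses $q(Q)$ by more than $\epsilon\lambda/2$ with probability at most $4v/(g_0\epsilon^2)\le1/16$. If the median misses, then at least $J/2$ blocks miss. This has probability at most $2^J16^{-J/2}=2^{-J}$. ∎

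## Appendix C. Proof of Theorem 3

**(a)** Since $\ell_t(s_t)=\hat c(s_t)$, a repeated iterate stops the algorithm. This bounds the number of cuts.

Let $s^\circ$ minimize $c$ over $\mathcal N$. For $s\in\mathcal N$, the matrix

$$
R_i(s)-R_i(s_0)=\gamma R_i(s)B_i\,\mathrm{Diag}(s_0-s)B_i^TR_i(s_0)
$$

has rank at most $2\rho$. Its norm is at most one, because both terms on the left lie between $0$ and $I$. The matrices defining $\hat w_j(s)$ have rank at most one and norm at most $L$.

Apply Theorem 2 and a union bound. With probability at least $1-(2k+1)|\mathcal N|2^{-J}$, every $s\in\mathcal N$ satisfies

$$
|\hat c(s)-c(s)+c(s_0)|\le\epsilon/2,\qquad 
|\hat w_j(s)-\partial_jc(s)|\le\epsilon L/2\quad\text{whenever }s_j\ne s_j^\circ .
$$

This event covers all of $\mathcal N$, so it applies to the iterates even though they depend on the sample. On this event, the gradient errors contribute at most $\epsilon L\,d(s^\circ,s_t)$ to $\ell_t(s^\circ)$. Hence (5) and the convexity of $c$ give

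$$
\ell_t(s^\circ)\le c(s_t)+\nabla c(s_t)^T(s^\circ-s_t)-c(s_0)+\epsilon/2\le c(s^\circ)-c(s_0)+\epsilon/2 .
$$

At termination,

$$
c(\hat s)-c(s_0)-\epsilon/2\le\hat c(\hat s)\le\eta_{t+1}\le\max_{u\le t}\ell_u(s^\circ).
$$

Together these yield $c(\hat s)\le c(s^\circ)+\epsilon$. The second probability bound follows from $g_0\le65v/\epsilon^2$ and $65/\log2<94$.

**(b)** Take $\rho=k$ and $J=\lceil\log_2((2k+1)\binom pk/\delta)\rceil=O(\Lambda)$. Then $v=O(1+k/f^2)$, and $v\le5$ when $f=\lceil\sqrt k\rceil+1$.

**(c)** Start from any center, with $\rho=\min(k,p-k)$. This is the largest distance from $s^*$ to a point of $S_k^p$. In particular $s^*\in\mathcal N$, and $\Delta\rho\le1$ because $0\le c\le1$. Call PairComplete on a fresh sample with

$$
\epsilon=\frac{\Delta\rho}2,\qquad f=\lceil\sqrt\rho\rceil+1,\qquad 
J=\left\lceil\log_2\frac{(2k+1)p^{2\rho}2^\rho}\delta\right\rceil .
$$

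Make the output the new center, replace $\rho$ by $\lfloor\rho/2\rfloor$, and repeat until $\rho=0$.

Since $|\mathcal N|\le p^{2\rho}$, a call fails with conditional probability at most $\delta2^{-\rho}$. The radii are distinct positive integers, so all calls succeed with probability at least $1-\delta$. If $s^*\in\mathcal N$ and the call succeeds, then $\Delta\,d(\hat s,s^*)\le\Delta\rho/2$. Thus $s^*$ lies in the next neighborhood, and the final center is $s^*$.

We have $v\le5$ and $J=O(\rho\log(p/\delta))$. The call with radius $\rho$ therefore reads at most

$$
fJg_0=O\left(\rho^{-1/2}\Delta^{-2}\log(p/\delta)\right)
$$

entries. The radii at least halve from one call to the next, so the sum of $\rho^{-1/2}$ over all calls is bounded by an absolute constant. ∎

## Appendix D. Proof of Theorem 4

We construct a code, realize it by a feature matrix, and then bound the information an algorithm can collect.

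### D.1. A Code Decoded by Rank-One Matrices

**Lemma 1.** *For every $k\ge3$, there is a power of two $r$ with $k2^{-11\sqrt{\log_2k}}\le r<k/2$ for which the following holds. There are a map $y:\{\pm1\}^r\to\{\pm1\}^{k-2r}$ and vectors $\mathbf u_{tj},\mathbf v_{tj}\in\mathbb R^r$ such that*

$$
\sum_{j=1}^{k-2r}y_j(x)\,\mathbf u_{tj}\mathbf v_{tj}^T=x_tI_r\qquad\forall x\in\{\pm1\}^r,\ t\in[r].
$$

*Proof.* It suffices to use at most $k-2r$ signs, since we can pad with zero vectors. For $k<2^{22}$, take $r=1$ and $y_1=x_1$.

Otherwise, let $h\ge3$ be the largest integer with $2^{h(h+4)+1}\le k$. Set $q=2^h$ and $r=q^{h-3}$. Maximality gives $k<2^{h^2+6h+6}$, so $r\ge k2^{-11h}$. Also $h\le\sqrt{\log_2k}$.

In the box $\{0,\dots,q-1\}^h$, squared norms and inner products take at most $h(q-1)^2+1\le q^3$ values. Hence the box contains a set $X$ of $r$ points with equal norm, which we use to index $x$. For each $t\in X$, it also contains a set $X_t$ of $r$ points on which $\langle t,\cdot\rangle$ is constant. For $\alpha,\beta\in X_t$,

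$$
\|t+\beta-\alpha\|^2=\|t\|^2+\|\beta-\alpha\|^2,
$$

so $t+\beta-\alpha\in X$ only when $\alpha=\beta$.

Let $\Phi_x(z)=\sum_{t\in X}x_tz^t$, a polynomial in $h$ variables. The coefficient of $z^{t+\beta}$ in $z^\alpha\Phi_x(z)$ is then $x_t1\{\alpha=\beta\}$. This polynomial has degree below $2q$ in each variable. Interpolation on the grid $\{1,\dots,2q\}^h$ gives weights $\lambda_{\mu,z}$, independent of $x$ and $\alpha$, with

$$
x_t1\{\alpha=\beta\}=\sum_{z\in\{1,\dots,2q\}^h}\Phi_x(z)\,\lambda_{t+\beta,z}\,z^\alpha . \tag{6}
$$

For fixed $t$ and $z$, the matrix $(\lambda_{t+\beta,z}z^\alpha)_{\beta,\alpha\in X_t}$ has rank at most one.

On the grid, $\Phi_x(z)$ is an integer of absolute value below $(2q)^{hq}=2^b$, where $b=h(h+1)q$. The binary expansion of $\Phi_x(z)+2^b$ gives

$$
\Phi_x(z)=-\tfrac12+\sum_{\nu=0}^b2^{\nu-1}y_{z\nu}(x),\qquad y_{z\nu}(x)\in\{\pm1\}.
$$

Substitute this into (6), using a constant sign for the term $-\frac12$. The signs do not depend on $t$. Their number is at most $(2q)^h(b+2)\le q^{h+4}\le k-2r$. ∎

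### D.2. The Hard Instances

Choose $k$ disjoint nonempty groups of features, and write $\mathrm{gr}(j)$ for the group of feature $j$. Call $s\in S_k^p$ *regular* if it selects one feature from each group. An irregular $s$ misses some group.

Let $2r<k$, and let $\mathcal T$ be a finite set of *types*. For each type $\tau$, suppose we are given a vector $\mathbf v_{\tau e}\in\mathbb R^r$ for each group $e>2r$, and a vector $\mathbf u_{\tau j}\in\mathbb R^r$ for each feature $j$ in these groups. Put

$$
Y_\tau(s)=\sum_{j:\,\mathrm{gr}(j)>2r}s_j\,\mathbf u_{\tau j}\mathbf v_{\tau,\mathrm{gr}(j)}^T .
$$

Let $\Pi_\tau(s)$ be the orthogonal projector onto the graph $\{(\xi,Y_\tau(s)\xi):\xi\in\mathbb R^r\}$. A *mask* is the set of known positions of a row.

**Lemma 2.** *For every $\eta_0>0$, there are a feature matrix $B$, a mask for each type, and a guard mask, all of one size $m_0\ge0.99m$, with the following properties. A row is specified by its mask and a vector $\mathbf z\in\{\pm1\}^{2r}$. Each known entry is a fixed zero or a fixed coordinate of $\mathbf z$. The row cost $\mathbf a_i^TR_i(s)\mathbf a_i/m_0$ is within $\eta_0$ of*

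- *$1-\mathbf z^T\Pi_\tau(s)\mathbf z/(2r)$, for a row of type $\tau$ and regular $s$;*
- *$1\{s\text{ is irregular}\}$, for a guard row with $\mathbf z=\mathbf 1$.*

*Proof.* For $\beta\in\mathbb R^p$, let $\omega_e$ be the sum of $\beta_j$ over group $e$. Define the matrix $E$ by $E\beta=(\omega_1,\dots,\omega_{2r})=(\xi,\zeta)$, with $\xi,\zeta\in\mathbb R^r$. Let $F_\tau\beta$ list the linear forms

$$
\omega_e-\mathbf v_{\tau e}^T\xi\quad(e>2r),\qquad\qquad \zeta-\sum_{j:\,\mathrm{gr}(j)>2r}\beta_j\mathbf u_{\tau j}.
$$

Let $F_{\rm guard}\beta$ list the differences $\omega_e-\omega_{e+1}$ for $e<k$. Pad each of these matrices with zero rows so that it has $k$ rows.

Form $B$ by stacking $M_1$ copies of $ME$ and one copy of $M^2F$ for each of the matrices $F$. A mask consists of all copies of $ME$ and its own block $M^2F$, so $m_0=2rM_1+k$. The row equals $\mathbf z$ on each copy and zero on that block. After rescaling $\beta$ by $M$, its unnormalized cost is

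$$
\min_{\beta\text{ supported on }s}\ M_1\|\mathbf z-E\beta\|^2+M^2\|F\beta\|^2+\frac{\|\beta\|^2}{\gamma M^2}.
$$

As $M\to\infty$, this tends to $M_1\,\mathrm{dist}(\mathbf z,\mathcal V)^2$, where

$$
\mathcal V=\{E\beta:\ F\beta=0,\ \beta\text{ supported on }s\}.
$$

For the upper limit, use the best $\beta$ in this kernel. For the lower limit, a minimizer has $M^2\|F\beta\|^2\le2rM_1$, so it lies within $O(1/M)$ of the kernel.

For a type $\tau$ and regular $s$, the space $\mathcal V$ is the graph of $Y_\tau(s)$. For the guard, it is the span of $\mathbf 1$ if $s$ is regular, and $\{0\}$ otherwise. There are finitely many cases, so it suffices to take $M_1$ large and then $M$ large. ∎

Now let $r$ be a power of two. Let $H$ be an orthogonal $r\times r$ matrix with entries $\pm r^{-1/2}$, and put

$$
K=\begin{pmatrix}0&H^T\\H&0\end{pmatrix}.
$$

Fix $0<\theta\le1/2$ and $x\in\{-1,0,1\}^{\mathcal T}$. Half of the $n$ rows are guard rows with $\mathbf z=\mathbf 1$. The others are divided equally among the types. Each row of type $\tau$ independently draws a sign $\sigma$ with mean $\theta x_\tau$ and an independent vector $\xi\sim N(0,I_r)$. It then sets

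$$
G=(\xi,\sigma H\xi),\qquad \mathbf z=\mathrm{sgn}(G).
$$

Neither $B$ nor $\Omega$ depends on $x$.

Given $\sigma$, the covariance of $G$ is $I+\sigma K$. Standard Gaussians with correlation $t$ have sign correlation $\frac2\pi\arcsin t$. Hence

$$
\mathbb E[\mathbf z\mathbf z^T\mid\sigma]=I+\kappa\sigma K,\qquad \kappa=\tfrac2\pi\sqrt r\arcsin(r^{-1/2})\in[2/\pi,1].
$$

For regular $s$, let $\phi_\tau(s)=\mathrm{tr}(\Pi_\tau(s)K)/r$. This lies in $[-1,1]$, since $\|K\|=1$ and the projector has rank $r$. The graph of $\pm H$ is the eigenspace of $K$ for $\pm1$, so $Y_\tau(s)=\pm H$ implies $\phi_\tau(s)=\pm1$.

Fix $\eta_1>0$. Apply Lemma 2 with $\eta_0=\eta_1/2$, and take $n$ large. By the law of large numbers, for each $x$ the following holds with probability at least $1-\delta$:

$$
\begin{aligned}
\Big|c(s)-\frac14+\frac{\kappa\theta}{4|\mathcal T|}\sum_\tau x_\tau\phi_\tau(s)\Big|&\le\eta_1&&\text{for all regular }s,\\
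c(s)&\ge\tfrac12-\eta_1&&\text{for all irregular }s.
\end{aligned}\tag{7}
$$

### D.3. Information in the Entries

**Lemma 3.** *Consider one row with $\sigma$ uniform. An adaptive randomized procedure reads a random number $T$ of distinct coordinates of $\mathbf z$. Let $\pi$ be the conditional mean of $\sigma$ given its random seed and the answers. There is an absolute constant $C_0$ such that*

$$
\mathbb E\pi^2\le\psi_1\,\mathbb ET,\qquad\psi_1=C_0\log(2r)/\sqrt r .
$$

*If $T\le f$ always, then also*

$$
\mathbb E\pi^2\le\psi_2\,\mathbb P(T\ge1),\qquad\psi_2=\min\{1,\ C_0f^2\log(2r)/r\}.
$$

*Proof.* We show that, for an absolute $C_1$ and every integer $0\le f_0\le\sqrt r/2$,

$$
\mathbb E\pi^2\le\mathbb P(T>f_0)+C_1\frac{f_0\log(2r)}r\,\mathbb ET . \tag{8}
$$

The first claim then follows from $f_0=\lfloor\sqrt r/2\rfloor$ and Markov's inequality. For the second, use $f_0=0$ and, if $f\le\sqrt r/2$, also $f_0=f$. If $f>\sqrt r/2$, then $\psi_2=1$ provided $C_0\ge6$.

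To prove (8), condition on the seed. Since $\pi=0$ when nothing is read, we may assume that $T\ge1$ always and that $f_0\ge1$. In particular, $r\ge4$.

Let $\mathcal G$ record the Gaussian values at the first $\min(T,f_0)$ positions read. Let $\mathbb Q_\sigma$ be its law given $\sigma$, and let $\mathbb Q_0$ be its law when $G\sim N(0,I_{2r})$. Jensen's inequality gives

$$
\mathbb E\pi^2\le\mathbb P(T>f_0)+\mathbb E\big[\mathbb E[\sigma\mid\mathcal G]^2\big].
$$

By Pinsker's inequality, the last term is at most twice the mutual information $I(\sigma;\mathcal G)$. This information is at most $\max_{\sigma=\pm1}\mathrm{KL}(\mathbb Q_\sigma\|\mathbb Q_0)$.

Fix $\sigma$ and put $\Sigma=I+\sigma K$. For the analysis, extend the procedure so that it always reads at least $f_0$ distinct coordinates. The off-diagonal entries of $\Sigma$ have magnitude at most $r^{-1/2}$. Thus, for $|S|\le f_0$ and $j,j'\notin S$,

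$$
\Sigma_{SS}\succeq I/2,\qquad|\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj'}|\le2f_0/r\le r^{-1/2}.
$$

Each position is determined by the earlier values, so the usual Gaussian conditioning formulas apply. Unread coordinates have conditional variances in $[1-r^{-1/2},1]\subseteq[1/2,1]$. Distinct unread coordinates have conditional covariances of magnitude at most $2r^{-1/2}$.

For each $j$, follow the conditional mean of $G_j$, and freeze it just before $j$ is read. This is a martingale whose increments are conditionally Gaussian with variance at most $8/r$.

Let $\mu_t$ and $V_t$ be the conditional mean and variance of the $t$th value read, for $t\le f_0$. Then $\mu_t$ is the value of one of these $2r$ martingales at time $t-1$. A Chernoff bound and a union bound give

$$
\mathbb P(\mu_t^2>u)\le4r\exp\big(-ur/(16f_0)\big).
$$

With $u_0=(16f_0/r)\log(4rf_0)$, integration yields $\mathbb E(\mu_t^2-u_0)_+\le16/r$. Also $V_t-1-\log V_t\le(1-V_t)^2\le1/r$. The chain rule for relative entropy now gives

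$$
2\,\mathrm{KL}(\mathbb Q_\sigma\|\mathbb Q_0)=\sum_{t\le f_0}\mathbb E\big[1\{T\ge t\}(\mu_t^2+V_t-1-\log V_t)\,\big|\,\sigma\big]\le u_0\,\mathbb E[T\mid\sigma]+\frac{17f_0}r .
$$

Since $\mathbb E[T\mid\sigma]\le2\,\mathbb ET$ and $\mathbb ET\ge1$, this proves (8). ∎

Let $\mathbb P_x$ be the law of an algorithm's seed and answers on the random instance with parameter $x$. We treat two kinds of budget together.

- For a budget $W=N$ on entries, let $\chi_i$ count the entries read in row $i$, and set $\psi=\psi_1$.
- For a budget $W=g$ on rows, with at most $f$ entries per row, let $\chi_i$ indicate that row $i$ is read, and set $\psi=\psi_2$.

In both cases $\sum_i\chi_i\le W$. Write $\tau(i)$ for the type of a non-guard row $i$.

**Lemma 4.** *For all $x,x'\in\{-1,0,1\}^{\mathcal T}$,*

$$
\mathrm{KL}(\mathbb P_x\|\mathbb P_{x'})\le16\theta^2\psi\sum_{i:\,x_{\tau(i)}\ne x'_{\tau(i)}}\mathbb E_x\chi_i .
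$$

*Proof.* Fix the seed and a possible sequence of answers. Let $p_i^\pm$ be the probability that row $i$ has the recorded values at the recorded positions, given $\sigma=\pm1$. Put $\pi_i=(p_i^+-p_i^-)/(p_i^++p_i^-)$. The probability of the sequence is

$$
\prod_i\frac{p_i^++p_i^-}2\,U_i,\qquad U_i=1+\theta x_{\tau(i)}\pi_i\ge\tfrac12 ,
$$

where the product is over the non-guard rows. Define $U_i'$ in the same way from $x'$. The relative entropy is $\sum_i\mathbb E_x\log(U_i/U_i')$, and rows with $x_{\tau(i)}=x'_{\tau(i)}$ contribute zero.

Let $\mathbb E^i$ denote expectation when the sign of row $i$ is uniform and the other rows follow $x$. Then $\mathbb E_x[\,\cdot\,]=\mathbb E^i[U_i\,\cdot\,]$. Regard the other rows as part of the seed. Under $\mathbb E^i$, the variable $\pi_i$ is then the conditional mean in Lemma 3. Hence $\mathbb E^i\pi_i=0$ and $\mathbb E^i\pi_i^2\le\psi\,\mathbb E^i\chi_i\le2\psi\,\mathbb E_x\chi_i$. Using $\log u\le u-1$,

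$$
\mathbb E_x\log\frac{U_i}{U_i'}\le\mathbb E^i\left[U_i-U_i'+\frac{(U_i-U_i')^2}{U_i'}\right]\le8\theta^2\,\mathbb E^i\pi_i^2\le16\theta^2\psi\,\mathbb E_x\chi_i .\qquad∎
$$

We also use a consequence of data processing. Suppose an event has probability at least $1-2\delta$ under $\mathbb P$ and at most $2\delta$ under $\mathbb P'$, where $\delta\le1/10$. Then

$$
\mathrm{KL}(\mathbb P\|\mathbb P')\ge(1-4\delta)\log\frac{1-2\delta}{2\delta}\ge\frac13\log\frac1\delta . \tag{9}
$$

### D.4. Proof of Part (a)

Take $r$ and the code from Lemma 1. Let $w=\lfloor\log_2(p/k)\rfloor\ge1$. Give each group $2^w$ features, labelled by the vectors $b\in\{\pm1\}^w$. The types are the pairs $\tau=(t,\nu)\in[r]\times[w]$.

For type $(t,\nu)$, assign the vector $\mathbf v_{tj}$ to group $2r+j$. Assign $b_\nu H\mathbf u_{tj}$ to the feature of that group with label $b$.

Let $x\in\{\pm1\}^{[r]\times[w]}$, with columns $x_{\cdot1},\dots,x_{\cdot w}$. In group $2r+j$, select the label $(y_j(x_{\cdot1}),\dots,y_j(x_{\cdot w}))$. In each of the first $2r$ groups, select any feature. By Lemma 1, this regular solution has $Y_\tau=x_\tau H$. Hence it has $\phi_\tau=x_\tau$ for every $\tau$.

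Set $\theta=160\epsilon$ and $\eta_1=\epsilon/2$. When (7) holds, any $\epsilon$-optimal $\hat s$ is regular. Comparison with the solution above then gives

$$
\frac1{rw}\sum_\tau\big(1-x_\tau\phi_\tau(\hat s)\big)\le\frac{8\epsilon}{\kappa\theta}\le\frac1{10}.
$$

Put $\hat x_\tau=\mathrm{sgn}\,\phi_\tau(\hat s)$, using $+1$ if $\hat s$ is irregular or $\phi_\tau(\hat s)=0$. With probability at least $1-2\delta$, the vector $\hat x$ differs from $x$ in at most a tenth of its coordinates. Its expected fraction of errors is therefore at most $3/10$.

Let $x^{(\tau)}$ be $x$ with coordinate $\tau$ flipped. By Pinsker's inequality, the error probabilities of $\hat x_\tau$ under $x$ and $x^{(\tau)}$ sum to at least $1-\sqrt{\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^{(\tau)}})/2}$. Lemma 4 gives

$$
\sum_\tau\mathrm{KL}(\mathbb P_x\|\mathbb P_{x^{(\tau)}})\le16\theta^2\psi W .
$$

Averaging over $x$ and $\tau$, and using concavity of the square root, we obtain

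$$
\frac35\ge1-\sqrt{\frac{8\theta^2\psi W}{rw}},\qquad\text{so}\qquad W\ge\frac{rw}{50\theta^2\psi}.
$$

The estimate $\hat x$ also distinguishes $x=\mathbf 1$ from $x=-\mathbf 1$ with error at most $2\delta$. By (9) and Lemma 4, $W\ge\log(1/\delta)/(48\theta^2\psi)$. Combining the two bounds,

$$
W\gtrsim\frac{rw+\log(1/\delta)}{\psi\epsilon^2}.
$$

Finally, $k2^{-11\sqrt{\log_2k}}\le r\le k$ and $w\gtrsim\log(ep/k)$. Substituting $\psi_1$ and $\psi_2$ gives the two claims. ∎

### D.5. Proof of Part (b)

Take $r=1$ and $H=1$, so that $\kappa=1$ and $\psi_1$ is an absolute constant. Put $p'=p-k+1\ge\max(4,p/2)$ features in group $3$, and one feature in each other group. The regular solutions are $s^1,\dots,s^{p'}$, and any two are at distance one.

Let $\mathcal T=\{\pm1\}^{p'}$. For type $\tau$, set $\mathbf v_{\tau3}=1$, and give the $j$th feature of group $3$ the value $\mathbf u_{\tau j}=\tau_j$. All other vectors are zero. Then $\phi_\tau(s^j)=\tau_j$.

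Set $\theta=8\Delta$ and $\eta_1=\Delta/2$, and define $x^j$ by $x^j_\tau=\tau_j$. When (7) holds for $x^j$, the cost $c(s^{j'})$ is within $\Delta/2$ of $\frac14-2\Delta\,1\{j'=j\}$. Every irregular solution costs at least $1/4\ge k\Delta$ more than $s^j$. The instance thus has gap $\Delta$ and optimum $s^j$, so

$$
\mathbb P_{x^j}(\hat s=s^j)\ge1-2\delta\ge4/5 .
$$

Stop the algorithm after $N$ reads on every input, so that its budget also holds under $x=0$. Some $j$ has $\mathbb P_0(\hat s=s^j)\le1/p'$. Data processing gives

$$
\mathrm{KL}(\mathbb P_{x^j}\|\mathbb P_0)\ge\tfrac45\log p'-\log2\ge\tfrac3{10}\log p' .
$$

By (9), we also have $\mathrm{KL}(\mathbb P_{x^1}\|\mathbb P_{x^2})\ge\frac13\log(1/\delta)$. Lemma 4 bounds both relative entropies by $16\theta^2\psi_1N=O(\Delta^2N)$. Hence $N\gtrsim\log(p/\delta)/\Delta^2$. ∎
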